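# The Exact Price of Privacy Spill-over in Node-Private Network Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbed network is most useful when each released node still corresponds to a real individual. Under node differential privacy this is hard to arrange, because the edges of one individual affect what is learned about the others. The GRAND mechanism of Liu, Bi and Li avoids this spill-over by leaving a hold-out set of nodes unprotected. We determine exactly which node-aligned releases are possible when every node is protected, for every bounded graphon with degrees growing faster than $\log n$. Consider an oracle that replaces each latent position $Z$ by a perturbed position $\tilde Z$. It can be imitated under pure $\varepsilon$-node privacy if and only if rewiring a fraction $p$ of the nodes can never remove more than $\varepsilon p$ of the mutual information between $Z$ and $\tilde Z$. Under approximate privacy, it can be imitated if and only if it is $\varepsilon$-locally private. The two criteria coincide for random dot product graphs, inner product models and planted partitions, so spill-over does not cost even a constant factor there. In bipartite networks they can differ by an arbitrarily large factor. The results are information-theoretic: our mechanisms do not run in polynomial time.

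## 1 Introduction

Networks of contacts, donations or friendships are valuable to researchers and dangerous to publish. Node differential privacy (node DP) requires that the output barely change when all edges of one individual are replaced. A curator can meet this requirement by fitting a model privately and sampling a synthetic graph. The nodes of such a graph, however, have no connection with the original individuals.

Liu, Bi and Li (2025) proposed to keep this connection. They start from an oracle that knows each latent position $Z_i$, passes it through a locally private channel to obtain $\tilde Z_i$, and draws a new network from the perturbed positions. The obstacle to imitating the oracle is what they call the *privacy spill-over effect*: positions must be estimated from edges, so each individual influences the estimates of many others. Their mechanism, GRAND, estimates all positions against a hold-out set of nodes that receive no privacy guarantee. They argue that this concession is necessary, and they leave open both the protection of the hold-out set and the extension to graphons.

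This raises a basic question. **Which oracles can be imitated when every node is protected, and what does spill-over cost?** We show that the least pure privacy budget is

$$
\varepsilon^*=\sup_{(U,\xi)}\frac{I(\tilde Z;Z)-I(\tilde Z;U)}{\mathbb P(\xi=1)} .
$$

The supremum is over all ways to rewire a subpopulation $\{\xi=1\}$ and describe the resulting network by new latent positions $U$. Under approximate privacy, the least budget is the oracle's own local privacy level.

Section 2 reviews earlier work, and Section 3 gives the definitions. The mechanism is described in Section 4 and the theorems are stated in Section 5. Section 6 solves two examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Node-Private Network Release and Our Contributions

***Model estimation vs. node correspondence.*** Borgs et al. (2015, 2018) and Chen et al. (2024) estimate graphons under node DP. Their outputs carry no node labels. Apart from GRAND, node-aligned outputs have mainly been studied for community recovery.

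Klopp and Zadik (2026) determine the minimax misclassification rate, up to constants in the exponent, when $\varepsilon\gg\log n$. Marchis et al. (2026b) attain such rates efficiently when $\varepsilon\gtrsim\log n$. Marchis et al. (2026a) give spectral algorithms and show that consistent recovery requires $\varepsilon\to\infty$. Xiang et al. (2024) bound the utility of private node embeddings at small $\varepsilon$. None of these results identifies what is attainable at a fixed budget.

***Pure privacy vs. approximate privacy.*** Packing arguments separate these notions for tabular data (Hardt and Talwar, 2010; Steinke and Ullman, 2016). Our lower bound for pure privacy is an exact form of such an argument. Our lower bound for approximate privacy follows the principle of Steinke et al. (2023) that private mechanisms cannot guess independent inputs much better than randomized response.

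For upper bounds, the standard tools are the exponential mechanism (McSherry and Talwar, 2007) and the extension theorem of Borgs et al. (2018). Chen et al. (2026) give another extension lemma. The two standard tools lose a factor of two in $\varepsilon$ through normalization. We use a Lipschitz envelope in the same spirit, and most of our work goes into proving that its total mass is essentially one.

***Our contributions.*** We give necessary and sufficient conditions for node-aligned release under pure and approximate node DP. They require no smoothness, rank or block assumption, and the mechanism need not know the model. For the inner product and random dot product models used in GRAND, its oracle can be imitated at the same budget, with all nodes released and all nodes protected. We also show that spill-over has a real cost in some networks, and we compute it.

## 3 Node Differential Privacy, Latent Space Models and Release Targets

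***Notations.*** Let $[n]=\{1,\dots,n\}$, and let $\iota$ be uniform on $[n]$. Entropy $H$ and mutual information $I$ use natural logarithms. Primes on random variables denote an independent copy of all the variables involved. For a kernel $M(\omega,\omega')$ on a probability space, the cut norm is $\|M\|_\square=\sup_{|f|,|g|\le1}|\mathbb E f(\omega)g(\omega')M(\omega,\omega')|$. It does not change when the space is extended.

### 3.1 Node Differential Privacy

For simple graphs $G,G'$ on $[n]$, let $d(G,G')$ be the least size of a set $S$ such that the graphs agree on all pairs of nodes outside $S$.

**Definition 1 (Node Differential Privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-node DP if $\mathbb P(\mathcal M(G)\in\Psi)\le e^\varepsilon\mathbb P(\mathcal M(G')\in\Psi)+\delta$ for every event $\Psi$ whenever $d(G,G')\le1$. It is *pure* if $\delta=0$.

### 3.2 General Latent Space Models

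**Definition 2 (Model).** A model consists of a probability distribution $F$ on a compact metric space $\Omega$ and a symmetric Borel function $W:\Omega^2\to[0,1]$. The network $A$ is generated by

$$
Z_1,\dots,Z_n\overset{\rm i.i.d.}{\sim}F,\qquad A_{ij}\overset{\rm ind.}{\sim}\mathrm{Bernoulli}(\rho W(Z_i,Z_j)),\quad i<j,
$$

where $\rho=\rho_n\in(0,1]$ is public. Put $D=n\rho$. The *profile* of a position $z$ is $w_z=W(z,\cdot)\in L^1(F)$.

We call a graph $G$ *regular* if its degrees are at most $2D$ and

$$
\|G\mathbf 1_J\|_2^2\le C_0\,(D|J|+D^2|J|^2/n)\qquad\text{for all }J\subset[n].
$$

Here $C_0$ is an absolute constant, chosen so that $A$ is regular with probability tending to one (Appendix A).

### 3.3 Targets and Their Budgets

**Definition 3 (Target).** A target $Q$ is a joint law of $(Z,Y)$ with $Z\sim F$. We write $Q_z$ for the law of $Y$ given $Z=z$. In a *labelling target*, $Y\in[k]$. In a *network target*, $Y=\tilde Z$ is a perturbed position with law $F$.

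Latent positions are identifiable only up to symmetries of the model, so we compare a release with its target in cut distance. For labels $y\in[k]^n$ or a released network $\tilde A$, define

$$
\Delta_Q(A,y)=\inf\big\{\|A_{\iota\iota'}/\rho-W(Z,Z')\|_\square+\mathbb P(y_\iota\ne Y)\big\},
$$

$$
\Delta_Q(A,\tilde A)=\inf\big\{\|A_{\iota\iota'}/\rho-W(Z,Z')\|_\square+\|\tilde A_{\iota\iota'}/\rho-W(\tilde Z,\tilde Z')\|_\square\big\}.
$$

The infima are over couplings of $\iota$ with $(Z,Y)$. Let $\Delta(A)$ be the infimum of the first term alone.

A sequence of mechanisms *attains* $Q$ if $\Delta_Q(A,\mathcal M_n(A))\to0$ in probability. The same coupling appears in both terms. Hence attaining a network target reproduces both the structure of the network and the oracle's node correspondence.

**Definition 4 (Rewiring).** A rewiring of $Q$ is a pair $(U,\xi)$, jointly distributed with $(Z,Y)$, with $\xi\in\{0,1\}$ and $U$ in a standard Borel space, such that for some symmetric Borel function $\widehat W$ with values in $[0,1]$,

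$$
W(Z,Z')=\widehat W(U,U')\quad\text{almost surely on }\{\xi=\xi'=0\}.
$$

Its *rate* is $p=\mathbb P(\xi=1)$. The pair $(U,\xi)$ may depend on $Y$ as well as on $Z$.

**Definition 5 (Budgets).** The *local budget* $\varepsilon_{\rm loc}(Q)$ is the least $\varepsilon\in[0,\infty]$ for which some version of $Q_z$ satisfies $Q_z\le e^\varepsilon Q_x$ for all $z,x$. The *spill-over budget* $\varepsilon^*(Q)$ is the infimum of all $\varepsilon\ge0$ such that every rewiring satisfies

$$
I(Y;Z)\le I(Y;U)+\varepsilon\,\mathbb P(\xi=1).
$$

## 4 The Proposed Method

Network targets reduce to labelling targets by discretization (Appendix E). Every labelling target with finite local budget can be approximated, with almost no increase in either budget, by one of *finite rank* (Lemma B.2):

$$
Q_z=\psi\Big(\int w_z(x)\,g(w_x)\,F(dx)\Big).\tag{1}
$$

Here $g$ is a Lipschitz map from $L^1(F)$ to the distributions on a finite set $[K]$, and $\psi:\mathbb R^K\to\mathcal C$ is Lipschitz. The set $\mathcal C$ is an *$\varepsilon_0$-range*, meaning a compact convex set of strictly positive distributions on $[k]$ with $q\le e^{\varepsilon_0}\bar q$ for all $q,\bar q\in\mathcal C$.

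### 4.1 The Prototype Mechanism: A Public Pivot

We first spend a very small budget on weakly informative labels $v\in[K]^n$, called the *pivot*. Their target is

$$
Q^0_z=(1-t)/K+t\,g(w_z),
$$

with $t>0$ small. Let $\mathbf e_b$ be the $b$-th unit vector, and put $\hat g(b)=\{\mathbf e_b-(1-t)/K\}/t$. If $V\sim Q^0_z$, then $\hat g(V)$ is unbiased for $g(w_z)$. A node can therefore estimate the integral in (1) by summing over its neighbours.

For a graph $G$ and a reference set $T\subset[n]$, let $\deg_T(i)=\sum_{j\in T}G_{ij}$ and $\chi_i=\min\{1,(3-\deg_T(i)/D)_+\}$. Define

$$
q_i^{G,T}=\chi_i\,\psi\Big(\frac1D\sum_{j\in T}G_{ij}\,\hat g(v_j)\Big)+(1-\chi_i)\,\psi(0),\qquad \mu_{G,T}(y)=\prod_{i=1}^n q_i^{G,T}(y_i).
$$

The set $T$ acts like GRAND's hold-out set. If $G$ and $B$ agree outside a set $S$ disjoint from $T$, only the factors indexed by $S$ differ, so

$$
\mu_{B,T}\le e^{\varepsilon_0|S|}\mu_{G,T}.\tag{2}
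$$

The nodes in $T$ are not yet protected.

### 4.2 The Proposed Release without a Hold-out Set

For a typical output $y$, the effects of a reference node on its neighbours nearly cancel. We measure the failure of this cancellation by

$$
\Gamma^\gamma_{G,T}(y)=\max_{J\subset T,\ |J|\le\eta n}\Big\{\Big|\log\frac{\mu_{G,T\setminus J}(y)}{\mu_{G,T}(y)}\Big|-\gamma|J|\Big\}\ \ge0 .
$$

Algorithm 1 keeps the outputs for which cancellation holds and extends their probabilities to all graphs. Its constants are specified in Appendix C.3.

**Algorithm 1.** *Input:* a graph $G$ on $[n]$.

1. Draw the pivot $v$ by the pure $\alpha$-node DP mechanism of Lemma C.2 for $Q^0$.
2. Let $\mathcal H$ be the set of regular graphs $A$ with $\Delta_{Q^0}(A,v)\le\tau_0$, and let $\mathcal H^+=\{B:d(B,\mathcal H)\le R\}$. For each $B\in\mathcal H^+$, fix a nearest $A_B\in\mathcal H$ and a set $T_B$ of $n-d(B,A_B)$ nodes on which the two graphs agree.
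3. Put $\omega_B(y)=\mu_{B,T_B}(y)$ if
$$
\Gamma^{\gamma_2}_{B,T_B}(y)=0,\qquad \Delta_Q(A_B,y)<\tau_1,\qquad \mu_{B,T_B}(y)\le e^{-nH(Y|Z)+\kappa n},
$$
and put $\omega_B(y)=0$ otherwise.
4. Form the envelope $\nu_G(y)=\max_{B\in\mathcal H^+}e^{-\lambda d(G,B)}\omega_B(y)$, with an empty maximum equal to zero. Let $|\nu_G|=\sum_y\nu_G(y)$.
5. Let $r(G)=\min\{R,d(G,(\mathcal H^+)^c)\}$ and $\sigma(G)=1/(1+e^{-\alpha(r(G)-R/2)})$.

*Output:* each $y$ with probability $\sigma(G)\nu_G(y)/\max\{|\nu_G|,e^{-\alpha}\}$. With the remaining probability, output a failure symbol $\perp$, later replaced by a fixed labelling.

**Remark 1.** The envelope changes by a factor of at most $e^\lambda$ between neighbouring graphs, and $\lambda$ will be just above $\varepsilon^*$. The definition of $\varepsilon^*$ is what prevents its mass from growing on graphs far from $\mathcal H$. Step 5 is a version of the private distance test of Dwork and Lei (2009).

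## 5 Theoretical Guarantees

Privacy holds for every input graph. The following assumptions are in force for all statements about attainment.

**Assumption 1 (Density).** $D/\log n\to\infty$.

**Assumption 2 (No Twins).** The position $Z$ is almost surely a function of its profile $w_Z$.

Assumption 2 is a normalization. Merging positions with equal profiles puts any graphon in this form without changing the law of $A$ (Lovász, 2012, Section 13.1).

### 5.1 The Exact Privacy Budgets

**Theorem 1 (Pure Privacy).** *Fix any model, any labelling or network target $Q$, and $\varepsilon>0$. Then $Q$ is attained by pure $\varepsilon$-node DP mechanisms if and only if*

$$
\varepsilon\ge\varepsilon^*(Q).
$$

*The same holds for $(\varepsilon,\delta_n)$-node DP if $n^{-1}\log(1/\delta_n)\to\infty$.*

**Theorem 2 (Approximate Privacy).** *In the same setting, suppose that $\delta_n\to0$ and $n^{-1}\log(1/\delta_n)\to0$. Then $Q$ is attained by $(\varepsilon,\delta_n)$-node DP mechanisms if and only if*

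$$
\varepsilon\ge\varepsilon_{\rm loc}(Q).
$$

Thus the price of spill-over is exactly $\varepsilon^*-\varepsilon_{\rm loc}$, and it disappears unless $\delta_n$ is exponentially small.

### 5.2 Models without Spill-over

Call $W$ *separating* if it is continuous and $W(z,z)=W(z,x)=W(x,x)$ holds only when $z=x$.

**Theorem 3 (No Spill-over).** *Always $\varepsilon^*(Q)\ge\varepsilon_{\rm loc}(Q)$. If $W$ is separating, then Assumption 2 holds and $\varepsilon^*(Q)=\varepsilon_{\rm loc}(Q)$ for every $F$ and every target.*

For a random dot product graph, $W(z,z)+W(x,x)-2W(z,x)=\|z-x\|^2$, so $W$ is separating. For the inner product latent space model, the same identity on the logit scale forces the vector parts of two positions to agree. Their degree parameters then agree too.

**Corollary 1.** *In either model, with any compactly supported $F$, a network target is attainable under pure $\varepsilon$-node DP if and only if it is $\varepsilon$-locally private.*

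This includes GRAND's oracle, which uses the perturbation of Bi and Shen (2023), when its coordinates together spend budget $\varepsilon$.

### 5.3 Unknown Models

Distances between two models, or two targets, are defined by couplings as in Section 3.3.

**Theorem 4 (Adaptation).** *Let $\mathcal W$ be a class of models that is compact in cut distance. Assign to each $\theta\in\mathcal W$ a target $Q(\theta)$, all of the same kind, satisfying the condition of Theorem 1 (respectively, Theorem 2). There is one sequence of mechanisms with the corresponding privacy guarantee such that*

$$
\inf_{\theta\in\mathcal W}\Delta_{Q(\theta)}(A,\mathcal M_n(A))\to0
$$

*in probability, uniformly over the true model in $\mathcal W$. If $\theta\mapsto Q(\theta)$ is continuous, these mechanisms attain the target of the true model.*

One may take a known continuous $W$ with $F$ unknown, as in GRAND. One may also take all graphons, which form a compact class (Lovász, 2012, Theorem 9.23).

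## 6 Examples

*Planted partition.* Let there be $k$ equally likely communities, with $W=a$ within communities and $W=b\ne a$ between them.

**Corollary 2.** *Under pure $\varepsilon$-node DP, the largest limiting fraction of nodes that can be classified correctly, up to a permutation of the labels, is $e^\varepsilon/(e^\varepsilon+k-1)$. Allowing any $\delta_n\to0$ does not increase it.*

This is the accuracy of randomized response applied to the true labels.

*A bipartite network.* Let a fraction $\pi\in(0,1)$ of the nodes be providers, of type 0. The others are clients, of types 1 and 2 in equal proportions. Let $W(0,1)$ and $W(0,2)$ be distinct and positive, and let $W$ vanish within each side. Write $h$ for the binary entropy function.

**Corollary 3.** *In this model every target satisfies*

$$
\varepsilon^*(Q)=\max\{\varepsilon_{\rm loc}(Q),\ I(Y;Z)/\pi\}.
$$

*Under approximate privacy as in Theorem 2, the least limiting error in classifying clients is $1/(1+e^\varepsilon)$. Under pure privacy it is the least $x\in[1/(1+e^\varepsilon),1/2]$ with $(1-\pi)(\log2-h(x))\le\varepsilon\pi$.*

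For $\pi=0.05$, the optimal errors are as follows.

| $\varepsilon$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Approximate node DP | 0.269 | 0.119 | 0.007 | 0.00005 |
| Pure node DP | 0.339 | 0.275 | 0.154 | 0.040 |

Everything known about the clients passes through the providers. Under pure privacy, the providers' budgets must pay for it.

## 7 Discussion

**The role of the hold-out set.** In the inner product and random dot product models, an unprotected hold-out set is not needed for statistical reasons. In bipartite networks with a small side, the conflict identified by Liu, Bi and Li is real under pure privacy, and Theorem 1 measures it.

**Future Directions.** GRAND is fast, while Algorithm 1 enumerates graphs. We do not know whether the exact budgets can be attained in polynomial time. Our proofs use compactness and give no convergence rates. Bounded degrees and the regime $\delta_n=e^{-\Theta(n)}$ also remain open.

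## References

- Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.
- Bi, X. and Shen, X. (2023). Distribution-invariant differential privacy. *J. Econometrics* 235, 444–453.
- Borgs, C., Chayes, J. and Smith, A. (2015). Private graphon estimation for sparse graphs. *NeurIPS*.
- Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Revealing network structure, confidentially. *FOCS*.
- Chen, H., Ding, J., d'Orsi, T., Hua, Y., Liu, C.-H. and Steurer, D. (2024). Private graphon estimation via sum-of-squares. *STOC*.
- Chen, H., Sridharan, D. N. and Steurer, D. (2026). Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* 47, 324–353.
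- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Klopp, O. and Zadik, I. (2026). Node-private community detection in stochastic block models. arXiv:2604.09078.
- Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 215–237.
- Liu, S., Bi, X. and Li, T. (2025). GRAND: Graph release with assured node differential privacy. arXiv:2507.00402.
- Lovász, L. (2012). *Large Networks and Graph Limits*. AMS.
- Marchis, L., D'souza, E., Flídr, T. and Loh, P.-L. (2026a). Node-private community estimation in stochastic block models: Tractable algorithms and lower bounds. arXiv:2605.15943.
- Marchis, L., Klopp, O., Loh, P.-L. and Zadik, I. (2026b). Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
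- Perfekt, K.-M. (2017). On M-ideals and o–O type spaces. *Math. Scand.* 121, 151–160.
- Steinke, T., Nasr, M. and Jagielski, M. (2023). Privacy auditing with one (1) training run. *NeurIPS*.
- Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *J. Privacy and Confidentiality* 7(2).
- Xiang, Z., Wang, T. and Wang, D. (2024). Preserving node-level privacy in graph neural networks. *IEEE S&P*; arXiv:2311.06888.

# Appendix

Appendices B–D treat labelling targets. Appendix E passes to networks and completes the proofs.

## A Preliminary Tools

Fix increasingly fine finite partitions of $\Omega$ whose cells have $F$-null boundaries and diameters tending to zero. Let $[z]_m$ be the cell of $z$ in the $m$-th partition. Let $W_m$ be the average of $W$ over products of cells, so that $\|W-W_m\|_1\to0$.

We use two published results.

- A graph with independent edges of probability at most $D/n$, where $D\ge\log n$, satisfies $\|A-\mathbb EA\|_{\rm op}\le C\sqrt D$ with probability at least $1-1/n$ (Lei and Rinaldo, 2015, Theorem 5.2).
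- The matrix $(W(Z_i,Z_j))$ is within cut distance $O(1/\sqrt{\log n})$ of $W$ with probability tending to one, uniformly over models (Lovász, 2012, Lemma 10.16).

With a Chernoff bound for the degrees, these show that $A$ is regular with probability tending to one. They also show that $\|A_{\iota\iota'}/\rho-W(Z_\iota,Z_{\iota'})\|_\square$ and $\Delta(A)$ tend to zero in probability, uniformly over models.

For regular graphs $A,B$ and labelling targets $Q,\bar Q$, counting edges and using a maximal coupling give

$$
\|(A-B)/\rho\|_\square\le8\,d(A,B)/n,\qquad|\Delta_Q-\Delta_{\bar Q}|\le\mathbb E\|Q_Z-\bar Q_Z\|_1.\tag{3}
$$

**Lemma A.1 (Limits).** *Let $(Z_n,\hat Z_n,e_n)$ converge in distribution to $(Z,\hat Z,e)$, where $e_n\in\{0,1\}$ and $Z,\hat Z\sim F$. Suppose that $\lim_m\limsup_n\mathbb E|W-W_m|(Z_n,Z_n')=0$, and likewise for $\hat Z_n$; this is automatic for variables with law $F$. If*

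$$
\|e_ne_n'\{W(Z_n,Z_n')-W(\hat Z_n,\hat Z_n')\}\|_\square\to0,
$$

*then $W(Z,Z')=W(\hat Z,\hat Z')$ almost surely on $\{e=e'=1\}$.*

*Proof.* Approximate $W$ by $W_m$, which is almost everywhere continuous. It follows that the limiting kernel integrates to zero against $f(Z,\hat Z,e)g(Z',\hat Z',e')$ for all continuous $f,g$. These products span a dense subspace of $L^2$, so the kernel vanishes. ∎

**Lemma A.2 (What a Rewiring Retains).** *For a rewiring of rate $p$, define its kept set $T=\{x:\mathbb P(\xi=0\mid Z=x)>0\}$. Then $F(T^c)\le p$, and $w_Z1_T$ is a function of $U$ on $\{\xi=0\}$. Conversely, for any Borel set $T$, the pair $U=w_Z1_T$, $\xi=1\{Z\notin T\}$ is a rewiring.*

*Proof.* Almost surely $\xi=1$ when $Z\notin T$. By Fubini's theorem, almost surely on $\{\xi=0\}$,

$$
w_Z(x)=\mathbb E[\widehat W(U,U')\mid U,\ Z'=x,\ \xi'=0]\quad\text{for almost every }x\in T.
$$

For the converse, work on $T\times T$. Conditional expectation given $w_z1_T$ in the first argument leaves $W$ unchanged. By symmetry, the same holds in the second argument. Hence $W$ equals its conditional expectation given $(U,U')$. ∎

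In particular, if $Z,\hat Z\sim F$ and $W(Z,Z')=W(\hat Z,\hat Z')$ almost surely, then $Z$ and $\hat Z$ determine each other, by Assumption 2.

**Lemma A.3 (Sampling).** *For every $\beta>0$ there is $\tau>0$ such that the following holds for large $n$. Suppose a graph $A$ and a coupling satisfy $\|A_{\iota\iota'}/\rho-W(Z,Z')\|_\square\le\tau$. Independently for each $i$, draw $Z_i$ from the law of $Z$ given $\iota=i$, and draw $Y_i\sim Q_{Z_i}$. Then $\mathbb E\Delta_Q(A,(Y_i))\le\beta$.*

*Proof.* Let $\bar W=\mathbb E[W(Z,Z')\mid\iota,\iota']$. Then $\|A/\rho-\bar W\|_\square\le\tau$, so $\|W-\bar W\|_\square\le2\tau$. If the $m$-th partition has $N_m$ cells,

$$
\mathbb E(W-\bar W)^2=\mathbb E[W(W-\bar W)]\le\|W-W_m\|_1+2N_m^2\tau=:\zeta .
$$

For $i\ne j$, the pair $(Z_i,Z_j)$ has the law of $(Z,Z')$ given $(\iota,\iota')=(i,j)$. Hence

$$
\mathbb E\,n^{-2}\sum_{i,j}|\bar W_{ij}-W_m(Z_i,Z_j)|\le\sqrt\zeta+\|W-W_m\|_1+1/n .
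$$

By Chebyshev's inequality, the empirical law of $([Z_i]_m,Y_i)$ approaches the law of $([Z]_m,Y)$. Coupling these laws maximally gives $\mathbb E\Delta_Q\le\tau+\sqrt\zeta+2\|W-W_m\|_1+o(1)$. Choose $m$ large and then $\tau$ small. ∎

## B Properties of the Two Budgets

The *loss* of a rewiring is $I(Y;Z)-I(Y;U)=H(Y|U)-H(Y|Z)$. If $\varepsilon_{\rm loc}(Q)<\infty$, discard labels of probability zero. The closed convex hull of the essential range of $Q_z$ is then an $\varepsilon_{\rm loc}(Q)$-range.

**Lemma B.1 (Bounds on the Loss).** *Let all targets below take values in an $\varepsilon_0$-range $\mathcal C$, whose coordinates are at least $a>0$. Consider a rewiring of $Q$ with rate $p$ and kept set $T$.*

*(a) If $r$ is a $\mathcal C$-valued function of $w_Z1_T$, then*

$$
\mathrm{loss}\le\varepsilon_0p+\mathbb E\Big[(1-\xi)\log\frac{Q_Z(Y)}{r(Y)}\Big]\le2\varepsilon_0p+a^{-1}\mathbb E\|Q_Z-r\|_2^2 .
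$$

*(b) If $Q_z=\Phi(w_z)$, where $\Phi:L^1\to\mathcal C$ and each coordinate of $\log\Phi$ is $L$-Lipschitz, then $\mathrm{loss}\le\varepsilon_0p+(L+L^2)p^2$.*

*(c) If $Q=\sum_j\pi_jQ^j$, there are rewirings of the $Q^j$, of rates $p_j$, with $\mathrm{loss}\le\sum_j\pi_j\mathrm{loss}_j$, $\ p=\sum_j\pi_jp_j$, and $p_j\le e^{\varepsilon_0}p_l$ for all $j,l$.*

*(d) If $\mathbb E\|Q_Z-\bar Q_Z\|_1\le\zeta\le1/2$ and $\varepsilon^*(\bar Q)<\infty$, then $\mathrm{loss}\le\varepsilon^*(\bar Q)p+2h(\zeta)+2\zeta\log k$.*

*Proof.* (a) By Lemma A.2, some $\mathcal C$-valued function $r_U$ of $U$ equals $r$ on $\{\xi=0\}$. The first bound follows from $H(Y|U)\le-\mathbb E\log r_U(Y)$. Put $\ell=\log(Q_Z(Y)/r(Y))$. The second bound follows from $|\ell|\le\varepsilon_0$ and $\mathbb E\ell=\mathbb E\,\mathrm{KL}(Q_Z\|r)\le a^{-1}\mathbb E\|Q_Z-r\|_2^2$.

(b) Take $r=\Phi(w_Z1_T)$, so that $|\ell|\le Lp$. Since $\mathbb Ee^{-\ell}=1$, Hoeffding's lemma gives $\mathbb E\ell\le L^2p^2/2$. Also $|\mathbb E\xi\ell|\le Lp^2$.

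(c) Let $J$ be the mixture index. It is independent of $Z$, and we take it conditionally independent of $(U,\xi)$ given $(Z,Y)$. Conditioning on $J=j$ gives a rewiring of $Q^j$, by absolute continuity. Its rate is $\int\sum_cQ^j_z(c)\,\mathbb P(\xi=1\mid z,c)\,F(dz)$, which gives the claims on rates. Finally,

$$
\mathrm{loss}-\sum_j\pi_j\mathrm{loss}_j=I(Y;J|U)-I(Y;J|Z)\le I(J;Y,U)-I(J;Y,Z)\le0 .
$$

(d) Adjoin $\bar Y$ with $(Z,\bar Y)\sim\bar Q$ and $\mathbb P(Y\ne\bar Y)\le\zeta$. Apply Fano's inequality to both conditional entropies. ∎

### B.1 Proof of Theorem 3 for labelling targets

Suppose that $Q_z(c)\ge a_1$ on $B_1$ and $Q_z(c)\le a_2$ on $B_2$, where both sets have positive measure and $0<a_2<a_1$. For small $p$, choose an event $\{\xi=1\}\subset\{Z\in B_1,Y=c\}$ of probability $p$ on which $Z\sim F(\cdot|B_1)$. On this event draw $U\sim F(\cdot|B_2)$, and elsewhere let $U=Z$. This is a rewiring with $\widehat W=W$.

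Let $m_u(b)$ be the joint density of $(U,Y)$. It equals $Q_u(b)$, except that coordinate $c$ is lowered by $p/F(B_1)$ on $B_1$ and raised by $p/F(B_2)$ on $B_2$. We have $H(Y|U)=\int\phi(m_u)F(du)$, where $\phi(m)=-\sum_bm(b)\log(m(b)/\sum m)$. Since $\partial\phi/\partial m(c)=-\log(m(c)/\sum m)$, the loss is at least $p\log(a_1/a_2)-O(p^2)$. Hence $\varepsilon^*\ge\varepsilon_{\rm loc}$.

Now let $W$ be separating. For a Borel set $T$, let $T^*$ be the support of $F$ restricted to $T$. If $z,x\in T^*$ and $w_z1_T=w_x1_T$, continuity gives $W(z,\cdot)=W(x,\cdot)$ on $T^*$. Thus $W(z,z)=W(z,x)=W(x,x)$, and $z=x$.

Taking $T=\Omega$ gives Assumption 2. If $T$ is a kept set, then $Z\in T^*$ on $\{\xi=0\}$, so we may choose $r=Q_Z$ on that event in Lemma B.1(a). The loss is then at most $\varepsilon_{\rm loc}(Q)p$. ∎

### B.2 Reduction to finite rank

**Lemma B.2 (Approximation).** *Let $Q$ take values in an $\varepsilon_0$-range $\mathcal C$, with $\varepsilon_0=\varepsilon_{\rm loc}(Q)$. For every $\beta>0$ there is a target $\bar Q$ of the form (1), with the same $\mathcal C$, such that $\mathbb E\|Q_Z-\bar Q_Z\|_1\le\beta$ and $\varepsilon^*(\bar Q)\le\varepsilon^*(Q)+\beta$.*

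*Proof.* Write $\varepsilon^*=\varepsilon^*(Q)$, and assume first that it is finite.

**Step 1: Lipschitz approximants with bounded budgets.** Draw $X_1,\dots,X_m\sim F$ independently of $Z$ and of each other, and then independent $B_j\sim\mathrm{Bernoulli}(w_Z(X_j))$. For a Borel set $T$, put

$$
f_T=\mathbb E\big[Q_Z\mid(X_j,B_j1_T(X_j))_{j\le m}\big],\qquad e_m(T)=\mathbb E\|Q_Z-f_T\|_2^2 .
$$

We claim that

$$
\limsup_m\ \sup_T\ \{e_m(T)-2\varepsilon^*F(T^c)\}\le0.\tag{4}
$$

Take any sets $T_m$, and pass to a subsequence along which $1_{T_m}$ converges weakly in $L^2$ to some $\vartheta$. Let $T=\{\vartheta>0\}$, so that $F(T^c)\le\lim F(T_m^c)$. For every cell $C$,

$$
m^{-1}\sum_jB_j1_{T_m\cap C}(X_j)\to\int_Cw_Z\vartheta\,dF\quad\text{in probability.}
$$

These countably many integrals determine $U=w_Z1_T$. Thus $\mathbb E[Q_Z|U]$ is an $L^2$ limit of bounded continuous functions of finitely many of them. It follows that

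$$
\limsup e_m(T_m)\le\mathbb E\|Q_Z-\mathbb E[Q_Z|U]\|_2^2\le2\{H(Y|U)-H(Y|Z)\}\le2\varepsilon^*F(T^c),
$$

by Pinsker's inequality and Lemma A.2. This proves (4).

Ekeland's principle (1974) states that for a bounded continuous function $\varphi$ on a complete metric space and a point $x_0$, there is $x$ with $\varphi(x)+\mathrm{dist}(x,x_0)\le\varphi(x_0)$ and $\varphi(\cdot)\ge\varphi(x)-\mathrm{dist}(x,\cdot)$.

Apply it to $\varphi(T)=2\varepsilon^*F(T^c)-e_m(T)$, with the metric $F(T_1\triangle T_2)$ and $x_0=\Omega$. The function $e_m$ is $2m$-Lipschitz in this metric. By (4), we obtain sets $T_m$ with $F(T_m^c)\to0$, $e_m(T_m)\to0$, and

$$
\mathbb E\|f_{T_m}-f_{T_m\cap T}\|_2^2=e_m(T_m\cap T)-e_m(T_m)\le(2\varepsilon^*+1)F(T^c)\quad\text{for all }T.
$$

Take a $\mathcal C$-valued version of $f_{T_m}$. Let $\Phi_m(w)$ be its expectation when the $B_j$ are generated from $w\in L^1$, clipped to $[0,1]$. Then $\Phi_m:L^1\to\mathcal C$ is Lipschitz, and $Q^m_Z=\Phi_m(w_Z)=\mathbb E[f_{T_m}|Z]$ converges to $Q_Z$ in $L^2$. Lemma B.1(a), with $r=\mathbb E[f_{T_m\cap T}|Z]$, gives

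$$
\varepsilon^*(Q^m)\le C_1:=2\varepsilon_0+(2\varepsilon^*+1)/a .
$$

**Step 2: Averaging over scales.** This device comes from the theory of little Lipschitz spaces; see Perfekt (2017).

Fix $\zeta>0$. By Lemma B.1(b,d), the loss for $Q^m$ is at most $(\varepsilon^*+\zeta)p$ unless $p$ lies in an exceptional interval $[p_m^-,p_m^+]$, where $0<p_m^-\le p_m^+\to0$. Choose $N$ large indices $m_j$ with $p^+_{m_{j+1}}<e^{-\varepsilon_0}p^-_{m_j}$, and average the targets $Q^{m_j}$.

In Lemma B.1(c), at most one rate $p_j$ lies in its own exceptional interval. The average therefore has budget at most $\varepsilon^*+\zeta+C_1e^{\varepsilon_0}/N$. It has the form $\Phi(w_z)$ with $\Phi$ Lipschitz, and it can be made arbitrarily close to $Q$.

If $\varepsilon^*=\infty$, the argument for (4) still gives $e_m(\Omega)\to0$. In that case take $T_m=\Omega$ and $\Phi=\Phi_m$ for large $m$.

**Step 3: Finite rank.** For $s>0$, choose $u_1,\dots,u_{K-1}\in L^1$ whose $s$-balls together contain $w_Z$ with probability at least $1-s$. Define

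$$
h_b(w)=(2s-\|w-u_b\|_1)_+\ \ (b<K),\qquad h_K=\Big(s-\sum_{b<K}h_b\Big)_+,\qquad g_b=h_b\Big/\sum_lh_l .
$$

The map $g$ is Lipschitz. Write $\bar g_b(x)=g_b(w_x)$, and let $\Pi w=\sum_b\bar g_b\int w\bar g_b\,dF/\int\bar g_b\,dF$, omitting terms with zero denominator. Then $\Pi$ is a contraction on $L^1$. By the symmetry of $W$,

$$
\mathbb E\|w_Z-\Pi w_Z\|_1\le\sum_b\iint\frac{\bar g_b(x)\bar g_b(z)}{\int\bar g_b\,dF}\|w_x-w_z\|_1\,F(dx)F(dz)\le5s .
$$

The target $\bar Q_z=\Phi(\Pi w_z)$ has the form (1), and the Lipschitz constant of $\Phi\circ\Pi$ is bounded independently of $s$. Lemma B.1(b) therefore controls all rates below a threshold independent of $s$. Lemma B.1(d) controls the remaining rates as $s\to0$. ∎

## C Proof of Sufficiency

### C.1 Counting the plausible outputs

**Lemma C.1 (Counting).** *Suppose $\varepsilon^*=\varepsilon^*(Q)<\infty$. For every $\kappa>0$ there is $\tau>0$ such that, for all large $n$, all graphs $G$ and all $s\ge0$, the set*

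$$
\mathcal Y=\{y:\ \Delta_Q(A,y)<\tau\text{ for some }A\text{ with }d(G,A)\le s\}
$$

*has at most $\exp\{nH(Y|Z)+\varepsilon^*s+\kappa n\}$ elements.*

*Proof.* We may assume $s\le n$. If the claim fails, it fails along a sequence with $n\to\infty$, $\tau\to0$ and $s/n\to p$. We will construct a rewiring whose loss is too large.

For each $y\in\mathcal Y$, fix a graph $A^y$, a set $S^y$ of at most $s$ nodes outside which $A^y$ agrees with $G$, and a coupling witnessing $\Delta_Q(A^y,y)<\tau$. Let $\mathcal P_y=([n]\setminus S^y)^2$.

Choose $y^1,y^2,\dots\in\mathcal Y$ greedily, allowing repetitions, so that each $\mathcal P_{y^l}$ covers as many new pairs as possible. The gains are nonincreasing and sum to at most $n^2$. Hence

$$
\Big|\mathcal P_y\setminus\bigcup_{l\le m}\mathcal P_{y^l}\Big|\le n^2/m\qquad\text{for all }y\in\mathcal Y,\ m\ge1.\tag{5}
$$

Given $\iota$, draw independent positions $Z^l$ from the couplings of the $y^l$, and let $\xi^l=1\{\iota\in S^{y^l}\}$. Put $U=(Z^l,\xi^l)_{l\ge1}$ and $U_m=([Z^l]_m,\xi^l)_{l\le m}$.

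For any conditional distribution $r(c|u)$, Jensen's inequality gives

$$
\sum_{y\in[k]^n}\exp\{n\,\mathbb E\log r(y_\iota|U_m)\}\le\sum_y\prod_i\mathbb E[r(y_i|U_m)\mid\iota=i]=1 .
$$

For fixed $m$ and $\zeta>0$, every $r$ is at most $e^\zeta$ times a member of a finite family that does not depend on $n$. Therefore, for fixed $m$,

$$
\log|\mathcal Y|\le n\max_{y\in\mathcal Y}H(y_\iota|U_m)+o(n).
$$

Letting $m_n\to\infty$ slowly, we can choose $y\in\mathcal Y$ with

$$
H(y_\iota|U_{m_n})\ge H(Y|Z)+\varepsilon^*p+\kappa-o(1).
$$

Adjoin $(Z,Y)$ from the coupling of this $y$, and let $\xi=1\{\iota\in S^y\}$. Pass to a subsequential limit in distribution of $(Z,Y,\xi,U)$, which lives in a compact space. In the limit, $(Z,Y)\sim Q$ and $\mathbb P(\xi=1)\le p$. The entropy bound holds for every fixed $U_m$, so martingale convergence gives

$$
H(Y|U)\ge H(Y|Z)+\varepsilon^*p+\kappa .
$$

It remains to show that $(U,\xi)$ is a rewiring. Before the limit, $A^y$ and $A^{y^l}$ agree on $\mathcal P_y\cap\mathcal P_{y^l}$. On that set, $W(Z,Z')-W(Z^l,Z^{l\prime})$ thus has cut norm at most $2\tau$. By Lemma A.1, in the limit,

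$$
W(Z,Z')=W(Z^l,Z^{l\prime})\quad\text{on }\{\xi=\xi'=\xi^l=\xi^{l\prime}=0\}.
$$

By (5), almost surely on $\{\xi=\xi'=0\}$ some $l$ has $\xi^l=\xi^{l\prime}=0$. Define $\widehat W(U,U')=W(Z^l,Z^{l\prime})$ for the first such $l$, and zero if there is none. This is the required kernel, contradicting the definition of $\varepsilon^*$. ∎

The next lemma uses the inverse sensitivity form of the exponential mechanism (Asi and Duchi, 2020). It loses a factor of two, which is harmless for the pivot.

**Lemma C.2 (Twice the Budget).** *Let $\alpha>2\varepsilon^*(Q)$ and $\beta>0$. There are $\tau>0$ and, for large $n$, a pure $\alpha$-node DP mechanism with $\mathbb P(\Delta_Q(A,\mathcal M(A))>\beta)\le\beta$ for every regular $A$ with $\Delta(A)\le\tau$.*

*Proof.* Put $\kappa=(\alpha/2-\varepsilon^*)\beta/48$, and take $\tau_1\le\beta/2$ from Lemma C.1. Let $\ell(G,y)$ be the distance from $G$ to the set of regular graphs $B$ with $\Delta_Q(B,y)<\tau_1$. Output $y$ with probability proportional to $e^{-\alpha\ell(G,y)/2}$. This is $\alpha$-node DP, since $\ell(\cdot,y)$ is 1-Lipschitz or identically infinite. If all weights vanish, output a fixed vector.

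Draw $(Y_i)$ as in Lemma A.3. For small $\tau$, we have $\ell(A,(Y_i))=0$ with probability at least $3/4$. The $Y_i$ are independent, and their total entropy is at least $nH(Y|Z)$ by concavity. By Chebyshev's inequality, the sampled vector has probability at most $e^{-nH(Y|Z)+\kappa n}$, except with probability $o(1)$. So the normalizing constant is at least $\frac12e^{nH(Y|Z)-\kappa n}$.

By Lemma C.1, the probability that $\ell(A,y)>\beta n/16$ is at most

$$
2\sum_{\beta n/16<s\le n}e^{2\kappa n-(\alpha/2-\varepsilon^*)s}\le2ne^{-\kappa n}.
$$

Otherwise (3) gives $\Delta_Q(A,y)\le\tau_1+\beta/2\le\beta$. ∎

### C.2 Cancellation of spill-over

Use the notation of Section 4, and let $b_i(T)=\min\{\deg_T(i),3D\}$. Removing reference nodes one at a time shows that, for $J\subset T$,

$$
\big\|\log q_i^{G,T}-\log q_i^{G,T\setminus J}\big\|_\infty\le\frac LD\{b_i(T)-b_i(T\setminus J)\}\le\frac LD\deg_J(i).\tag{6}
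$$

The constant $L>0$ depends only on $\psi$, $\mathcal C$ and $t$.

Call $T$ *$\gamma$-calm for $G$* if $G$ agrees with a regular graph outside some set $S$ disjoint from $T$, and

$$
\frac LD\sum_{i\in S}\{b_i(T)-b_i(T\setminus J)\}\le\gamma|J|/2\qquad\text{for all }J\subset T.
$$

**Lemma C.3 (Stability).** *Fix $\gamma>0$.*

*(a) Suppose $G$ agrees with a regular graph outside $S$. Then $G$ has a $\gamma$-calm set $T$ with $|T^c|\le(1+6L/\gamma)|S|$. If $|S|\le\gamma D/(2L)$, then $S^c$ is itself $\gamma$-calm.*

*(b) For every sufficiently small $\eta>0$, if $T$ is $\gamma$-calm for $G$ and $y\sim\mu_{G,T}$, then $\Gamma=\Gamma^\gamma_{G,T}(y)$ satisfies $\mathbb E[e^\Gamma1\{\Gamma>0\}]=o(1)$, uniformly in $G$, $T$ and $v$.*

*Proof.* (a) Let $T\subset S^c$ minimize $\frac LD\sum_{i\in S}b_i(T)+\frac\gamma2|S^c\setminus T|$. Comparison with $T\setminus J$ shows that $T$ is calm. Comparison with $S^c$ gives $\frac\gamma2|S^c\setminus T|\le3L|S|$. The last assertion follows from $b_i(T)-b_i(T\setminus J)\le|J|$.

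(b) Fix $J\subset T$ of size $1\le j\le\eta n$. The nodes of $S$ contribute at most $\gamma j/2$ in absolute value to the log-likelihood ratio in $\Gamma$. The other nodes contribute a sum $X$ of independent terms $\ell_i$, with $\mathbb Ee^{\ell_i}=1$ and $|\ell_i|\le L\deg_J(i)/D$. Since $J$ is disjoint from $S$, regularity bounds the sum of the squared bounds by

$$
V=C_0L^2j\,(1/D+j/n).
$$

For small $\eta$ and large $n$, we have $V\le\gamma j/4$. Hoeffding's lemma gives $|\mathbb EX|\le V/2$. The term of $\Gamma$ indexed by $J$ is therefore at most $x=|X-\mathbb EX|-\gamma j/4$.

Put $u=\gamma j/(4V)\ge1$. Since $e^x1\{x>0\}\le e^{ux}$, Hoeffding's lemma also gives

$$
\mathbb E[e^x1\{x>0\}]\le2e^{-\gamma^2j^2/(32V)}\le2e^{-cj\min\{D,\,n/j\}},\qquad c=\frac{\gamma^2}{64C_0L^2}.
$$

For small $\eta$ and large $n$, Assumption 1 ensures that $c\min\{D,n/j\}\ge3\log(en/j)$. There are at most $(en/j)^j$ sets of size $j$. The total is at most $2\sum_{1\le j\le\eta n}(j/(en))^{2j}=o(1)$. ∎

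### C.3 Analysis of Algorithm 1

**Proposition C.4.** *Let $Q$ be a labelling target satisfying the condition of Theorem 1 (respectively, Theorem 2), and let $\beta>0$. There are $\bar\varepsilon<\varepsilon$, $\tau>0$ and, for large $n$, a pure $\bar\varepsilon$-node DP (respectively, $(\bar\varepsilon,\delta_n)$-node DP) mechanism such that*

$$
\mathbb P(\Delta_Q(A,\mathcal M(A))>\beta)\le\beta\quad\text{for every regular }A\text{ with }\Delta(A)\le\tau .
$$

*Proof.* Replacing $Q_z$ by $(1-\zeta)Q_z+\zeta\,\mathbb EQ_Z$ makes the relevant budget strictly less than $\varepsilon$. For $\varepsilon_{\rm loc}$ this is immediate. For $\varepsilon^*$, a constant target has nonpositive loss, so Lemma B.1(c) gives the bound $\varepsilon(1-\zeta)/(1-\zeta+\zeta e^{-\varepsilon})$.

By Lemma B.2 and (3), we may therefore assume that $Q$ has the form (1) and that $\varepsilon_1<\varepsilon$. Here $\varepsilon_1=\max\{\varepsilon_0,\varepsilon^*(Q)\}$ in the pure case, and $\varepsilon_1=\varepsilon_0$ in the approximate case.

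**Step 1: Constants.** Choose them in the following order.

1. Let $\alpha=\min\{(\varepsilon-\varepsilon_1)/8,\beta/5\}$ and $\lambda=\varepsilon_1+2\alpha$. Let $R\ge2$ be an integer with $e^{-\alpha(R/2-1)}\le\alpha$.
2. Choose $t$ with $2\varepsilon^*(Q^0)<\alpha$. This is possible because $\varepsilon^*(Q^0)=O(t)$ by Lemma B.1(b). This choice fixes $L$ in (6).
3. Let $\gamma_1=\alpha/(3R)$, $M=1+6L/\gamma_1$ and $\gamma_2=\gamma_1/M$. Choose $\eta$ valid in Lemma C.3(b) for both $\gamma_1$ and $\gamma_2$.
4. Let $s_*=\lfloor\eta n/(4M)\rfloor$ and $\kappa=\alpha\eta/(8M)$. In the pure case, take $\tau_1\le\beta$ from Lemma C.1. In the approximate case, take $\tau_1=\beta$ and restrict the maximum defining $\nu_G$ to $d(G,B)\le s_*$.
5. Choose $\tau_0$ as in Step 2 below. Obtain the pivot mechanism and $\tau$ from Lemma C.2, with accuracy $\min\{\tau_0,\alpha\}$.

All estimates below are uniform in the pivot $v$.

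**Step 2: Lower bound on the mass.** We show that, for small $\tau_0$ and large $n$,

$$
|\nu_B|\ge\sum_y\omega_B(y)\ge e^{-\alpha}\qquad(B\in\mathcal H^+).\tag{7}
$$

Draw $y\sim\mu_{B,T_B}$. The set $T_B$ is $\gamma_2$-calm by Lemma C.3(a). So the first condition defining $\omega_B$ holds with probability $1-o(1)$.

Take a coupling of $\iota$ with $(Z,V)\sim Q^0$ that witnesses $\Delta_{Q^0}(A_B,v)<2\tau_0$. The definition of the cut norm and the unbiasedness of $\hat g(V)$ give

$$
\mathbb E\Big\|\frac1D\sum_j(A_B)_{\iota j}\,\hat g(v_j)-\int w_Z(x)g(w_x)F(dx)\Big\|_1=O(\tau_0).
$$

For $i\in T_B$, we have $\chi_i=1$, and passing from $(A_B,[n])$ to $(B,T_B)$ changes the normalized sum by $O(R/D)$. Hence $\mathbb E\|q_\iota^{B,T_B}-Q_Z\|_1=O(\tau_0)+o(1)$.

Couple each $y_i$ maximally with the $Y_i$ of Lemma A.3. That lemma shows that the second condition holds with probability as close to one as desired. Also, $n^{-1}\sum_iH(q_i^{B,T_B})=H(Y|Z)+O(\tau_0)+o(1)$. The third condition therefore holds with probability $1-o(1)$, by Chebyshev's inequality. This proves (7).

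**Step 3: Upper bound on the mass.** We show that, for large $n$,

$$
|\nu_G|\le e^{2\alpha}\qquad\text{for every graph }G.\tag{8}
$$

First consider graphs $B\in\mathcal H^+$ with $s=d(G,B)\le s_*$. If there are any, let $s_0=d(G,\mathcal H^+)$. Then $G$ is within distance $s_0+R$ of a regular graph. By Lemma C.3(a), $G$ has a $\gamma_1$-calm set $T$ with $|T^c|\le M(s_0+R)$. This set does not depend on $B$ or $y$. Write $\Gamma=\Gamma^{\gamma_1}_{G,T}$.

Let $G$ and $B$ agree outside a set $S$ of size $s$, and put $T_0=(T\cap T_B)\setminus S$. Since $s_0\le s\le s_*$, for large $n$,

$$
|T_B\setminus T_0|\le(M+1)(s+R)\le\eta n,\qquad|T\setminus T_0|\le s+R\le\eta n .
$$

Use, in turn, the first condition defining $\omega_B$, inequality (2), and the definition of $\Gamma$:

$$
\begin{aligned}
\omega_B(y)&\le e^{\gamma_2(M+1)(s+R)}\mu_{B,T_0}(y)\\
&\le e^{2\gamma_1(s+R)+\varepsilon_0s}\mu_{G,T_0}(y)\\
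&\le e^{3\gamma_1(s+R)+\varepsilon_0s+\Gamma(y)}\mu_{G,T}(y).
\end{aligned}
$$

Because $3\gamma_1=\alpha/R$, this gives

$$
e^{-\lambda s}\omega_B(y)\le e^{\alpha-\alpha s}\,e^{\Gamma(y)}\mu_{G,T}(y).\tag{9}
$$

By Lemma C.3(b), these graphs $B$ together contribute at most $e^\alpha(1+o(1))$ to $|\nu_G|$.

Graphs with $s>s_*$ occur only in the pure case. If $\omega_B(y)>0$, then $y$ is counted in Lemma C.1 at distance $s+R$, and $\omega_B(y)\le e^{-nH(Y|Z)+\kappa n}$. These graphs contribute at most

$$
\sum_{s_*<s\le n}e^{2\kappa n+\varepsilon_1(s+R)-\lambda s}\le n\,e^{\varepsilon_1R+2\kappa n-2\alpha s_*}=o(1).
$$

This proves (8).

**Step 4: Privacy.** Fix $v$ and neighbouring graphs $G,G'$. The factor $\sigma$ changes by at most $e^\alpha$. By (8), the denominator of the output probability changes by at most $e^{3\alpha}$. In the pure case, $\nu_G\le e^\lambda\nu_{G'}$. Thus the probability of each $y$ changes by at most $e^{\lambda+4\alpha}$.

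In the approximate case, $\nu_G(y)\le e^\lambda\nu_{G'}(y)$ can fail only if the maximizing $B$ has $d(G,B)=s_*$. By (9), such $y$ have total output probability at most $e^{3\alpha-\alpha s_*}$. This is at most $\delta_n$ for large $n$.

It remains to consider $\perp$. If both graphs lie in $\mathcal H^+$, its probability is $1-\sigma$ by (7), and this changes by at most $e^\alpha$. Otherwise $r(G),r(G')\le1$, and both probabilities lie in $[1/(1+\alpha),1]$.

Composing with the pivot gives the budget $\bar\varepsilon=\varepsilon_1+7\alpha<\varepsilon$.

**Step 5: Accuracy.** With probability at least $1-\alpha$, the pivot satisfies $A\in\mathcal H$. Then $\sigma(A)\ge e^{-\alpha}$. By (7) and (8), with conditional probability at least $e^{-4\alpha}$ the output satisfies $\omega_A(y)>0$, and hence $\Delta_Q(A,y)<\beta$. The failure probability is at most $5\alpha\le\beta$. ∎

## D Proof of Necessity

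Let $\hat Y=\mathcal M_n(A)$ be the output of $(\varepsilon,\delta_n)$-node DP mechanisms, and let $P_n$ be the empirical law of the pairs $(Z_i,\hat Y_i)$. Call a law $P$ a *limit point* if $\limsup_n\mathbb P(P_n\in\mathcal N)>0$ for every weak neighbourhood $\mathcal N$ of $P$.

By compactness, the distance from $P_n$ to the set of limit points tends to zero in probability. Every limit point has first marginal $F$, so it is a target.

If $g$ is bounded and Borel and $(\int g\,dP_n)_+\to0$ in probability, then $\int g\,dP\le0$ for every limit point $P$. This is immediate for continuous $g$. In general, approximate each $g(\cdot,c)$ in $L^1(F)$ and apply the law of large numbers to the $Z_i$.

**Lemma D.1.** *If $nk^n\delta_n\le1$ for large $n$, every limit point satisfies $\varepsilon^*(P)\le\varepsilon$. If $\delta_n\to0$, every limit point satisfies $\varepsilon_{\rm loc}(P)\le\varepsilon$.*

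*Proof.* Fix a rewiring of $P$. Write $P(c|z)$ and $P(c|u)$ for the conditional laws of $Y$. We may assume that they are bounded below. Indeed, independently replace $Y$, and each output label, by a uniform label with probability $\zeta$. This preserves privacy and the rewiring property, and it maps limit points to limit points. The loss is continuous as $\zeta\to0$.

Given the data and the output, draw $(U_i,\xi_i)$ independently from the conditional law of $(U,\xi)$ given $(Z,Y)=(Z_i,\hat Y_i)$. Put

$$
\Lambda_i=\log\frac{P(\hat Y_i|Z_i)}{P(\hat Y_i|U_i)}-\varepsilon\xi_i .
$$

Let $m_z(y)$ be the output law given latent positions $z\in\Omega^n$. Let $\hat m_u(y)$ be the output law when the input has independent edges with probabilities $\rho\widehat W(u_i,u_j)$. For almost every $(z,u,\xi)$, the two inputs can be coupled to agree outside $\{i:\xi_i=1\}$. Group privacy gives

$$
e^{-\varepsilon\sum_i\xi_i}\,m_z(y)\le\hat m_u(y)+n\delta_n .
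$$

Inserting this bound and integrating out $(z,\xi)$ yields

$$
\begin{aligned}
\mathbb Ee^{\sum_i\Lambda_i}&=\sum_y\int e^{-\varepsilon\sum_i\xi_i}m_z(y)\prod_i\frac{\mathbb P(dz_i,du_i,d\xi_i,\,Y=y_i)}{P(y_i|u_i)}\\
&\le\sum_y\int\{\hat m_u(y)+n\delta_n\}\prod_i\mathbb P(U\in du_i)\le2 .
\end{aligned}
$$

Hence $(n^{-1}\sum_i\Lambda_i)_+\to0$ in probability. The $\Lambda_i$ are bounded and conditionally independent, so the same holds for the average of their conditional means $g(Z_i,\hat Y_i)$. Therefore

$$
0\ge\int g\,dP=H(Y|U)-H(Y|Z)-\varepsilon\,\mathbb P(\xi=1).
$$

For the second claim, fix a label $c$ and sets $B_1,B_2$ of positive measure. Let

$$
g(z,y)=1\{y=c\}\Big(\frac{1_{B_1}(z)}{F(B_1)}-e^\varepsilon\frac{1_{B_2}(z)}{F(B_2)}\Big).
$$

Put $X=\int g\,dP_n$ and $X^{(i)}=X-g(Z_i,\hat Y_i)/n$. Then

$$
\mathbb EX_+^2=\frac1n\sum_i\mathbb E\big[g(Z_i,\hat Y_i)X_+^{(i)}\big]+O(1/n).
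$$

Given $(Z_j)_{j\ne i}$, the variable $1\{\hat Y_i=c\}X^{(i)}_+$ is a bounded nonnegative function of the output. The inputs given $Z_i\in B_1$ and given $Z_i\in B_2$ can be coupled as neighbours. So each summand is at most $\|g\|_\infty\delta_n$. Thus $X_+\to0$ in probability, and $P(Y=c\mid B_1)\le e^\varepsilon P(Y=c\mid B_2)$. ∎

**Proposition D.2.** *If $\limsup_n\mathbb P(\Delta_Q(A,\hat Y)\le\beta)>0$ for every $\beta>0$, then $Q$ has the same two budgets as some limit point.*

*Proof.* Along a subsequence, choose outcomes for which the following hold:

- $\Delta_Q(A,\hat Y)\to0$;
- $P_n$ converges to a limit point $P$;
- $\|A_{\iota\iota'}/\rho-W(Z_\iota,Z_{\iota'})\|_\square\to0$;
- $n^{-2}\sum_{i,j}|W-W_m|(Z_i,Z_j)\to\|W-W_m\|_1$ for every $m$.

This is possible because the set of limit points is compact, $P_n$ approaches it in probability, and the last two convergences hold in probability.

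Couple $\iota$ with $(Z,Y)\sim Q$ almost optimally, and take a limit in distribution of $(Z_\iota,Z,Y)$. We obtain $(\hat Z,Z,Y)$ with $(\hat Z,Y)\sim P$. By Lemma A.1, $W(\hat Z,\hat Z')=W(Z,Z')$ almost surely. By Lemma A.2, $\hat Z$ and $Z$ determine each other. The two targets therefore have the same local budget, and the same rewirings with the same losses. ∎

## E Completion of the Proofs

### E.1 Proof of Theorems 1–3

For labelling targets, sufficiency follows from Proposition C.4 by letting $\beta\to0$ slowly. Necessity follows from Lemma D.1 and Proposition D.2.

Now let $Q$ be a network target, and let $Q^{[m]}$ be the law of $(Z,Y_m)$, where $Y_m=[\tilde Z]_m$.

**Budgets.** Each budget of $Q$ is the supremum of the corresponding budgets of the $Q^{[m]}$. For $\varepsilon_{\rm loc}$, this follows from the monotone class theorem.

For $\varepsilon^*$, one inequality follows from the convergence of mutual information along the partitions. For the other, suppose $\varepsilon^*(Q)<\infty$. Taking $\xi\equiv1$ and $U$ constant shows that $I(\tilde Z;Z)$ is finite. Extend a rewiring of $Q^{[m]}$ by drawing $\tilde Z$ from its law given $(Z,Y_m)$. Then $I(\tilde Z;U|Y_m)\le I(\tilde Z;Z|Y_m)$, so the loss does not decrease. This also completes the proof of Theorem 3.

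**Sufficiency.** Obtain labels $y$ for $Q^{[m]}$ from Proposition C.4, and draw independent edges $\tilde A_{ij}\sim\mathrm{Bernoulli}(\rho W_m(y_i,y_j))$. By the spectral bound in Appendix A,

$$
\Delta_Q(A,\tilde A)\le2\Delta_{Q^{[m]}}(A,y)+\|W-W_m\|_1+o_{\mathbb P}(1).
$$

So Proposition C.4 also holds for network targets.

**Necessity.** Fix $m$. We first claim that for every $\beta>0$ there are $l$ and $\tau>0$ with the following property. Whenever $\hat Z,\tilde Z\sim F$ are coupled with $\|W(\hat Z,\hat Z')-W(\tilde Z,\tilde Z')\|_\square\le\tau$, some map $\phi$ satisfies $\mathbb P(\phi([\hat Z]_l)\ne Y_m)<\beta$.

Otherwise, take a weak limit of counterexamples with $l\to\infty$ and $\tau\to0$. By Lemmas A.1 and A.2, $\tilde Z$ is a function of $\hat Z$ in the limit. Some map at a finite level then has error below $\beta$. Since cell boundaries are null, this map works for all sufficiently late counterexamples, a contradiction.

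Suppose that $\tilde A$ attains $Q$, and post-process it as follows.

1. Choose a coupling of $\iota$ with $\hat Z\sim F$ that attains $\Delta(\tilde A)$ within $1/n$.
2. Draw each $\hat Z_i$ from the law of $\hat Z$ given $\iota=i$.
3. Draw $(l,\phi)$ from a fixed distribution that gives positive mass to each of the countably many such pairs, and output $y_i=\phi([\hat Z_i]_l)$.

Glue the chosen coupling, conditionally independently given $\iota$, to one that nearly attains $\Delta_Q(A,\tilde A)$. With probability tending to one, the claim applies. A suitable $(l,\phi)$ is drawn with probability bounded below, for fixed $\beta$. Markov's inequality then gives $\mathbb P(y_\iota\ne Y_m)\le2\beta$ with conditional probability at least $1/2$.

Thus $\liminf_n\mathbb P(\Delta_{Q^{[m]}}(A,y)\le3\beta)>0$ for every $\beta$. By Lemma D.1 and Proposition D.2, the relevant budget of every $Q^{[m]}$ is at most $\varepsilon$. ∎

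### E.2 Proof of Theorem 4

Fix $\beta>0$. Proposition C.4 supplies a mechanism, a budget $\bar\varepsilon_\theta<\varepsilon$ and a radius $\tau_\theta$ for each $\theta$. Cover $\mathcal W$ by finitely many open balls with centres $\theta_j$ and radii $\tau_{\theta_j}/4$. Let $\mathcal H_j$ be the set of regular graphs within cut distance $\tau_{\theta_j}/2$ of $\theta_j$, and put $\gamma=\varepsilon-\max_j\bar\varepsilon_{\theta_j}>0$.

Choose $j$ with probability proportional to $\exp(-\gamma\min\{n,d(A,\mathcal H_j)\}/2)$, and run the mechanism for $\theta_j$. The total budget is at most $\varepsilon$.

With probability tending to one, uniformly over $\mathcal W$, the input lies in some $\mathcal H_j$, and so the chosen index satisfies $d(A,\mathcal H_j)\le\log n$. By (3), $A$ is then within cut distance $\tau_{\theta_j}$ of $\theta_j$, and Proposition C.4 applies. Letting $\beta\to0$ slowly proves the first assertion.

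The selected models converge to the true model, by the triangle inequality. Continuity then gives the second assertion. ∎

### E.3 Proof of Corollaries 1–3

Corollary 1 combines Theorems 1 and 3.

When $\Omega$ is finite, the proof of Proposition D.2 shows that attaining $Q$ makes the joint frequencies of true types and output labels converge to $Q$, up to a symmetry of the model. Conversely, Lemma D.1 applies to every limit point of any private mechanism. It therefore suffices to optimize over targets within the budget.

The planted partition model is separating. If $\varepsilon_{\rm loc}\le\varepsilon$, every posterior probability of a type given $Y$ is at most $e^\varepsilon/(e^\varepsilon+k-1)$. Randomized response attains this accuracy, which proves Corollary 2.

The bipartite model has no nontrivial symmetry. If the kept set of a rewiring contains type 0, then $w_Z1_T$ determines $Z$, and the loss is at most $\varepsilon_{\rm loc}\,p$ by Lemma B.1(a). Otherwise $p\ge\pi$, and the loss is at most $I(Y;Z)$. The rewiring $\xi=1\{Z=0\}$ with constant $U$ has rate $\pi$ and loss $I(Y;Z)$. Together with Theorem 3, this gives the formula for $\varepsilon^*$. Discretization extends it to network targets.

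A client error $x\le1/2$ requires $\varepsilon_{\rm loc}\ge\log((1-x)/x)$. By Fano's inequality, it also requires $I(Y;Z)\ge(1-\pi)(\log2-h(x))$. Both bounds are equalities for randomized response on the clients and fair coins on the providers. This proves Corollary 3. ∎
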